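# AN INTERIOR POINT ALGORITHM WITH AN EXPLICIT INITIAL POINT FOR TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the balanced Hitchcock transportation problem with $m$ supply points and $n\ge m$ demand points, whose data are positive integers not exceeding $M$. Mizuno and Masuzawa solved it by two interior point algorithms, which take $O(m^3n^2\log nM+n^3)$ and $O(n^4\log nM)$ arithmetic operations. We give a short, self-contained proof of both bounds by replacing the two algorithms with a single one, which takes $O(m^{2.5}n^{1.5}\log nM)$ exact arithmetic operations. The simplification comes from a closed formula for an interior point of the given problem at which the average complementarity product is at most three times the smallest. No artificial problem, centering phase or max flow computation is needed.

## 1. Introduction

Let $I=\{1,\dots,m\}$ be a set of supply points, $J=\{1,\dots,n\}$ a set of demand points, and $N=I\times J$. The Hitchcock transportation problem is the linear program

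$$
\begin{array}{llll}
(P)&\min&\sum_{(i,j)\in N}c_{ij}x_{ij},\\
&\text{subject to}&\sum_{j\in J}x_{ij}=a_i&\text{for } i\in I,\\
&&\sum_{i\in I}x_{ij}=b_j&\text{for } j\in J,\\
&&x_{ij}\ge0&\text{for }(i,j)\in N.
\end{array}
$$

Throughout, $m\le n$, $\sum_i a_i=\sum_j b_j$, and every $a_i$, $b_j$ and $c_{ij}$ is an integer between $1$ and $M$. We leave aside the one-variable case $m=n=1$, so that $nM\ge2$. An arithmetic operation is an exact addition, subtraction, multiplication, division or comparison.

Mizuno and Masuzawa [12] show that an interior point method can solve $(P)$ exactly within each of the bounds

$$O(m^3n^2\log nM+n^3)\qquad\text{and}\qquad O(n^4\log nM).\tag{1}$$

Their Algorithm **A**, which gives the first bound, starts from a point that may be far from the central path. Their Algorithm **B**, which gives the second, obtains a central start by embedding $(P)$ in a square artificial problem, and an equivalence theorem is needed to return to $(P)$. The two iteration counts rest on convergence theorems of Kojima, Mizuno and Yoshise [9, 10]. Both algorithms finish with a max flow computation, justified by Carathéodory's theorem and the integrality of vertices.

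Later work that aims at simplicity also starts from an auxiliary problem. Mehlhorn and Saxena [11] treat general linear programs by a big-$M$ construction. For min-cost flows, Becker and Karrenbauer [2] build an auxiliary network, reduce a potential by primal and dual steps, and recover an optimal flow by a crossover procedure and a max flow computation. Becker, Karrenbauer and Mehlhorn [3] give a related path-following method in integer arithmetic.

Here we work on $(P)$ itself. We give one primal-dual interior point algorithm, Algorithm **C**, and prove that it solves $(P)$ in

$$O(m^{2.5}n^{1.5}\log nM)\tag{2}$$

arithmetic operations. Since

$$m^{2.5}n^{1.5}=\frac{m^3n^2}{\sqrt{mn}}=\Big(\frac mn\Big)^{2.5}n^4,$$

this gives both bounds in (1), under the same assumptions and in the same model as [12]. We do not reanalyze Algorithms **A** and **B**; the proof is short because Algorithm **C** replaces them. It uses no outside result beyond elementary linear algebra. The bound (2) is not a record for $(P)$, as combinatorial methods [6] and almost-linear time methods [4] are faster in general.

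The ingredient that we have not found in earlier work is the initial point of Theorem 1. The other ideas are known, and we prove them in the form needed.

- The short primal-dual Newton step comes from [10] and Monteiro and Adler [13]. Following a weighted path instead of the central path goes back to Ding and Li [5]; see Jansen, Roos, Terlaky and Vial [7] for the general framework. Theorem 2 is a version of this analysis.
- The elimination in Lemma 6 is that of [12].
- Completing a matrix to given row and column sums by a product of the deficits is used by Altschuler, Weed and Rigollet [1].
- Rounding a flow along cycles is classical (see Kang and Payor [8]), and stopping at a duality gap below one is used in [2].

Section 2 fixes the notation and lists the steps of Algorithm **C**. Section 3 specifies and justifies each step, Section 4 counts the operations, and Section 5 concludes.

## 2. The outline of the algorithm

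Write the equations of $(P)$ as $Ax=d$, where $d=(a,b)$. For $y=(u,v)\in R^m\times R^n$ we have $(A^Ty)_{ij}=u_i+v_j$, and the dual problem is

$$(D)\qquad\max\ d^Ty\quad\text{subject to}\quad A^Ty+z=c,\quad z\ge0.$$

We call $(x,y,z)$ an *interior point* if $Ax=d$, $A^Ty+z=c$, $x>0$ and $z>0$. For such a point and any feasible solution $x'$ of $(P)$,

$$c^Tx'=d^Ty+z^Tx'\ \ge\ d^Ty=c^Tx-x^Tz.\tag{3}$$

Products and quotients of vectors, such as $xz$ and $x/z$, are taken componentwise, and $e$ is the vector of ones. Put

$$\theta=\frac1{8\lceil\sqrt{mn}\,\rceil}.$$

Algorithm **C** fixes a weight vector $w>0$ and keeps $xz$ close to $\mu w$ while the number $\mu$ decreases.

**Step 1:** Let $(x,y,z)$ be the point $(x^0,y^0,z^0)$ given by (4) below. Set $\mu\leftarrow M^2$ and $w\leftarrow x^0z^0/M^2$.

**Step 2:** Find a solution $(\Delta x,\Delta y,\Delta z)$ of the Newton system (6) below.

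**Step 3:** Set $(x,y,z)\leftarrow(x+\Delta x,\ y+\Delta y,\ z+\Delta z)$ and $\mu\leftarrow\mu/(1+\theta)$.

**Step 4:** If $x^Tz\ge1$, repeat from Step 2.

**Step 5:** Round $x$ to an integral solution $x^*$ as in Theorem 3, and output $x^*$.

## 3. Algorithm C

For Step 1, define

$$s_{ij}=\frac n{a_i}+\frac m{b_j},\qquad a'_i=a_i-\sum_{j\in J}\frac1{s_{ij}},\qquad b'_j=b_j-\sum_{i\in I}\frac1{s_{ij}},\qquad r=\sum_{i\in I}a'_i.$$

The initial point, with $y^0=(u^0,v^0)$, is

$$x^0_{ij}=\frac1{s_{ij}}+\frac{a'_ib'_j}{r},\qquad u^0_i=-\frac{nM^2}{a_i},\qquad v^0_j=-\frac{mM^2}{b_j},\qquad z^0=c+M^2s.\tag{4}$$

The vector $s$ is chosen so that $1/s$ fits under the supplies and demands, while $s^Tx$ has the same value $2mn$ at every feasible $x$.

**Theorem 1** *The point (4) is an interior point, and $w=x^0z^0/M^2$ satisfies*

$$w\ge e\qquad\text{and}\qquad e^Tw\le3mn.\tag{5}$$

**Proof:** Since $1/s_{ij}<a_i/n$ and $1/s_{ij}<b_j/m$, all the $a'_i$ and $b'_j$ are positive. Also $\sum_jb'_j=r$, because $\sum_ia_i=\sum_jb_j$. Hence row $i$ of $x^0$ sums to $(a_i-a'_i)+a'_i=a_i$, and likewise column $j$ sums to $b_j$. The equation $A^Ty^0+z^0=c$ is immediate from (4).

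We have $x^0\ge1/s>0$ and $z^0\ge M^2s>0$. So the point is interior and $w\ge e$. Finally,

$$s^Tx^0=\sum_{i\in I}\frac n{a_i}\,a_i+\sum_{j\in J}\frac m{b_j}\,b_j=2mn,\qquad c^Tx^0\le M\sum_{i\in I}a_i\le mM^2.$$

Therefore $e^Tw=s^Tx^0+c^Tx^0/M^2\le3mn$. □

In Step 2, we put $p=\mu w-xz$ and solve

$$z\,\Delta x+x\,\Delta z=p,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta z=0.\tag{6}$$

At an interior point, let $K=\mathrm{diag}(x/z)$. Then (6) is equivalent to

$$AKA^T\Delta y=-A(p/z),\qquad\Delta z=-A^T\Delta y,\qquad\Delta x=p/z+KA^T\Delta y.\tag{7}$$

As $K$ is positive definite, $AKA^T$ has the same range as $A$. So a solution exists, and any solution will do.

To analyze Step 3, we use the norm $\|p\|_w=\big(\sum_{(i,j)\in N}p_{ij}^2/w_{ij}\big)^{1/2}$ and the condition

$$\|xz-\mu w\|_w\le\mu/2.\tag{8}$$

It holds after Step 1, where the left side is zero.

**Theorem 2** *Let $w$ satisfy (5), and let an interior point $(x,y,z)$ and a number $\mu>0$ satisfy (8). Then the point $(x^+,y^+,z^+)$ and the number $\mu^+$ produced by Step 3 again satisfy (8), the point is interior, and $(x^+)^Tz^+\le3mn\mu$.*

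**Proof:** By (8) and $w\ge e$, we have $|p_{ij}|\le\mu\sqrt{w_{ij}}/2\le\mu w_{ij}/2$. Thus $xz\ge\mu w/2$. Let $h=\Delta x\,\Delta z$. From (6),

$$x^+z^+=\mu w+h,\qquad e^Th=-(A\Delta x)^T\Delta y=0.\tag{9}$$

In particular, $(x^+)^Tz^+=\mu e^Tw\le3mn\mu$.

Apply $4\alpha\beta\le(\alpha+\beta)^2$ to $\alpha=z_{ij}\Delta x_{ij}$ and $\beta=x_{ij}\Delta z_{ij}$. This gives

$$h_{ij}\le\frac{p_{ij}^2}{4x_{ij}z_{ij}}\le\frac{p_{ij}^2}{2\mu w_{ij}}.$$

So the positive components of $h$ sum to at most $\|p\|_w^2/(2\mu)\le\mu/8$. Since $e^Th=0$ and $w\ge e$,

$$\|h\|_w\le\sum_{(i,j)\in N}|h_{ij}|\le\mu/4.\tag{10}$$

By (9) and (10), $x^+z^+>0$, so $x^+_{ij}$ and $z^+_{ij}$ have the same sign. They are not both negative, because $zx^++xz^+=xz+\mu w>0$. The linear constraints are preserved by (6), so the new point is interior.

Lastly, $\mu=(1+\theta)\mu^+$ and $\|w\|_w=\sqrt{e^Tw}\le\sqrt{3mn}$. Hence

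$$\|x^+z^+-\mu^+w\|_w\le\|h\|_w+\theta\mu^+\|w\|_w\le\mu^+\Big(\frac14+\theta\Big(\frac14+\sqrt{3mn}\Big)\Big)\le\frac{\mu^+}2,$$

where we used $\frac14+\sqrt{3mn}\le2\sqrt{mn}\le\frac1{4\theta}$. □

Step 5 is described in the proof of the next theorem.

**Theorem 3** *Every feasible solution $x$ of $(P)$ can be rounded, in at most $mn$ cycle updates, to an integral feasible solution $x^*$ with $c^Tx^*\le c^Tx$. If $x$ belongs to an interior point $(x,y,z)$ with $x^Tz<1$, then $x^*$ is optimal.*

**Proof:** Let $G$ be the bipartite graph on the supply and demand points whose edges are the pairs $(i,j)$ with $x_{ij}$ not an integer. The row and column sums of $x$ are integers, so no vertex of $G$ has degree one. If $G$ has an edge, we can therefore walk from it, never returning along the edge just used, until a vertex repeats. This finds a cycle, which has even length.

Let $f$ be alternately $+1$ and $-1$ on the cycle and $0$ elsewhere, with the sign chosen so that $c^Tf\le0$. Then $Af=0$. Replace $x$ by $x+tf$, where $t>0$ is the least value at which a component on the cycle becomes an integer. No component passes an integer, so $x$ stays feasible. The cost does not increase, and $G$ loses an edge and gains none. After at most $mn$ updates we reach $x^*$.

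Now let $(x,y,z)$ be as in the second statement, and let $x'$ be any feasible solution. Round $x'$ in the same way to $x''$. By (3),

$$c^Tx''\ge c^Tx-x^Tz>c^Tx^*-1.$$

Both $c^Tx''$ and $c^Tx^*$ are integers, so $c^Tx^*\le c^Tx''\le c^Tx'$. □

## 4. Computational complexity

We can now state the main result.

**Theorem 4** *Under the assumptions of Section 1, Algorithm* **C** *finds an integral optimal solution of $(P)$ in $O(m^{2.5}n^{1.5}\log nM)$ arithmetic operations. In particular, it meets both bounds in (1).*

By Theorems 1 and 2, every iterate is an interior point, so the output is optimal by Theorem 3. Step 1 and the computation of $\theta$ take $O(mn)$ operations. The three lemmas below account for the remaining work and complete the proof.

**Lemma 5** *Step 5 is reached after $O(\sqrt{mn}\log nM)$ iterations.*

**Proof:** By Theorem 2, after $k+1$ iterations we have $x^Tz\le3mnM^2(1+\theta)^{-k}$. Since $(1+\theta)^{1/\theta}\ge2$, this is less than $1$ for $k=\theta^{-1}\lceil\log_2(4mnM^2)\rceil$. □

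**Lemma 6** *One pass through Steps 2, 3 and 4 takes $O(m^2n)$ operations.*

**Proof:** Let $B$ be the $m\times n$ matrix with entries $x_{ij}/z_{ij}$. Let $D_1$ and $D_2$ be the diagonal matrices of its row sums and column sums. With $\Delta y=(\Delta u,\Delta v)$ and $(g_1,g_2)=-A(p/z)$, the first equation of (7) reads

$$D_1\Delta u+B\Delta v=g_1,\qquad B^T\Delta u+D_2\Delta v=g_2.$$

Substituting $\Delta v=D_2^{-1}(g_2-B^T\Delta u)$ leaves the consistent $m\times m$ system

$$(D_1-BD_2^{-1}B^T)\Delta u=g_1-BD_2^{-1}g_2.$$

Forming it takes $O(m^2n)$ operations, and Gaussian elimination finds a solution in $O(m^3)$. Everything else takes $O(mn)$. □

**Lemma 7** *Step 5 takes $O(m^2n+mn\log nM)$ operations.*

**Proof:** Find each $\lfloor x_{ij}\rfloor$ by bisection in $[0,M]$, at a total cost of $O(mn\log nM)$. These values do not change while $(i,j)$ remains in $G$. Keep the edges of $G$, and the edges at each vertex, in doubly linked lists, so that a step of the walk or the deletion of an edge costs $O(1)$. Every second vertex of the walk is a supply point, so a vertex repeats within $2m+1$ steps. Each of the at most $mn$ updates therefore costs $O(m)$. □

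## 5. Conclusions

For the balanced transportation problem with $m\le n$ and positive integer data bounded by $M$, one interior point algorithm achieves both complexity bounds of Mizuno and Masuzawa. It needs

$$O(m^{2.5}n^{1.5}\log nM)$$

arithmetic operations. Their Algorithm **A** keeps the cheap $O(m^2n)$ iteration, and their Algorithm **B** has an iteration count governed by the square root of the number of variables. The initial point (4) gives both advantages at once, because it satisfies (5) in the original problem.

The formula (4) uses the fact that every supply point is joined to every demand point, and we make no claim for general networks. As in [12], we count arithmetic operations and do not bound the lengths of the intermediate numbers.

## References

[1] Altschuler, J., Weed, J. and Rigollet, P.: Near-Linear Time Approximation Algorithms for Optimal Transport via Sinkhorn Iteration. *Advances in Neural Information Processing Systems*, Vol.30 (2017).

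[2] Becker, R. and Karrenbauer, A.: A Combinatorial $\tilde O(m^{3/2})$-time Algorithm for the Min-Cost Flow Problem. arXiv:1312.3905 (2013).

[3] Becker, R., Karrenbauer, A. and Mehlhorn, K.: An Integer Interior Point Method for Min-Cost Flow Using Arc Contractions and Deletions. arXiv:1612.04689 (2016).

[4] Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S.: Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. arXiv:2203.00671 (2022).

[5] Ding, J. and Li, T. Y.: An Algorithm Based on Weighted Logarithmic Barrier Functions for Linear Complementarity Problems. *Arabian Journal for Science and Engineering*, Vol.15 (1990).

[6] Edmonds, J. and Karp, R. M.: Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems. *Journal of the Association for Computing Machinery*, Vol.19 (1972), 248-264.

[7] Jansen, B., Roos, C., Terlaky, T. and Vial, J.-Ph.: Primal-Dual Target-Following Algorithms for Linear Programming. *Annals of Operations Research*, Vol.62 (1996), 197-231.

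[8] Kang, D. and Payor, J.: Flow Rounding. arXiv:1507.08139 (2015).

[9] Kojima, M., Mizuno, S. and Yoshise, A.: A Primal-Dual Interior Point Algorithm for Linear Programming. *Progress in Mathematical Programming* (ed. N. Megiddo). Springer-Verlag, New York, 1988, 29-47.

[10] Kojima, M., Mizuno, S. and Yoshise, A.: A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems. *Mathematical Programming*, Vol.44 (1989), 1-26.

[11] Mehlhorn, K. and Saxena, S.: A Still Simpler Way of Introducing the Interior-Point Method for Linear Programming. arXiv:1510.03339 (2015).

[12] Mizuno, S. and Masuzawa, K.: Polynomial Time Interior Point Algorithms for Transportation Problems. *Journal of the Operations Research Society of Japan*, Vol.32, No.3 (1989).

[13] Monteiro, R. D. C. and Adler, I.: Interior Path Following Primal-Dual Algorithms. Part I: Linear Programming. *Mathematical Programming*, Vol.44 (1989), 27-42.
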